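# From inexact to accelerated proximal point algorithms

Claude

*Autonomous unpublished manuscript*

We show that tolerance to errors is a source of acceleration. Consider the basic proximal point algorithm, with constant stepsize, for a proper, convex and lower semicontinuous function on a Hilbert space. Allow relative errors of a fixed size $\sigma\in(0,1/3]$, of one of the three types studied by Salzo and Villa. We prove that the $T$-th iterate of some such inexact run can be approximated with $T^{1/2}$ exact evaluations of the proximity operator for errors of types 1 and 3, and with $T^{3/4}$ evaluations for errors of type 2, up to factors polylogarithmic in $T$ and in the accuracy. Thus any bound on the objective values that holds for all inexact runs can be accelerated, with no growth condition and no minimizer required. An error-tolerant rate $k^{-p}$ becomes, up to logarithms, $k^{-2p}$ for types 1 and 3 and $k^{-\min\{2p,\,4p/3+2\}}$ for type 2. All these exponents are optimal for deterministic methods in infinite dimension.

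Keywords: proximal point algorithm, acceleration, relative errors, ε-subdifferential, oracle complexity

Mathematical Subject Classification: 90C25 (65K10, 90C60)

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The proximal point algorithm approaches the problem

$$\inf_{x\in\mathcal H}F(x)\tag{P}$$

by iterating the proximity operator of $F$ [12]. If a minimizer exists, the objective values converge as $1/k$ [3]. Güler [4] improved this to $1/k^2$ by means of Nesterov's estimate sequences.

Acceleration and inexactness are usually seen as competing. Salzo and Villa [14] distinguished three types of errors in the proximal point, and asked which of them an accelerated scheme can withstand. Later analyses sharpened the answer [15, 8, 1], and lower bounds for related error models are still being investigated [17]. In this line of work, the guarantee being accelerated is the worst-case rate over a class of convex or strongly convex functions.

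On a particular problem, however, the basic algorithm may be much faster than $1/k$. If there is no minimizer, a case allowed in [14], it may be much slower. One would like to accelerate the guarantee that actually holds. This is known under structural assumptions. For quadratics satisfying a source condition, the exponent of the rate can be doubled [6, 18]. Under a Hölderian error bound, restarts have the same effect [13]. We know of no earlier result of this kind that covers arbitrary convex functions and arbitrary rates.

In this paper we show that no structure is needed, provided that the guarantee tolerates errors. Suppose that every run of the *basic* algorithm with relative errors of size $\sigma\le1/3$ reaches a given level within $T$ steps. We construct an algorithm, using exact evaluations of the proximity operator, that reaches this level up to any prescribed tolerance. Apart from logarithmic factors, its number of evaluations is

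$$T^{1/2}\sigma^{-1/2}\ \text{ for errors of types 1 and 3},\qquad T^{3/4}\sigma^{-1/2}\ \text{ for errors of type 2}.$$

In fact it approximates the $T$-th iterate of one of the inexact runs (Theorem 1). It therefore also inherits bounds on residuals, on the distance to the solution set, and on any other Lipschitz measure of performance.

The exponents $1/2$ and $3/4$ are optimal for deterministic methods in infinite dimension, even if only objective values matter (Theorem 3). Some tolerance is also necessary: for errors of type 2 with $\sigma\le T^{-1/2}$, a number of evaluations proportional to $T$ may be required. Thus the type of error that a guarantee tolerates determines how much it can be accelerated. For polynomial rates we obtain the optimal exponents as well (Theorems 2 and 4).

Several ingredients are classical. Relative error criteria go back to [12, 16], and solving proximal subproblems by an inner iterative method is standard, see e.g. [7]. Lemmas 1 and 2 are discrete forms of the error estimates of Nochetto, Savaré and Verdi [11] for the implicit Euler scheme. Our lower bounds use the resisting oracles and shifted maxima of [9, 5]. The new steps are to realize long proximal steps as endpoints of inexact runs, and to build functions on which all runs of type 2 are fast but expensive to imitate.

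Section 2 defines inexact runs, and Section 3 relates them to long proximal steps. The algorithm is analyzed in Section 4. Section 5 contains the lower bounds.

## 2 General setting

### 2.1 Assumptions

Unless otherwise stated, the infimum $F^*$ of $F$ may be infinite or not attained. Write

$$P_\tau y=\operatorname*{argmin}_{x}\Big\{F(x)+\frac1{2\tau}\|x-y\|^2\Big\},\qquad P=P_1 .$$

The maps $P_\tau$ and $I-P$ are nonexpansive. We normalize the stepsize of the basic algorithm to 1, which amounts to rescaling $F$. A starting point $x_0$ is given, and we set $S=\|x_0-Px_0\|$.

A method accesses $F$ only through *calls*. A call at $y$ returns $Py$ and $F(Py)$ exactly. Our algorithms do not use the function values, while our lower bounds allow them.

### 2.2 Inexact runs of the basic algorithm

Recall that $\xi\in\partial_\eta F(z)$ means $F(x)\ge F(z)+\langle \xi,x-z\rangle-\eta$ for all $x$.

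**Definition 1** ([14]). A point $z$ approximates $Py$ with precision $\varepsilon$

- in the sense of *type 1* if $F(z)+\frac12\|z-y\|^2\le F(Py)+\frac12\|Py-y\|^2+\frac12\varepsilon^2$;
- in the sense of *type 2* if $y-z\in\partial_{\varepsilon^2/2}F(z)$;
- in the sense of *type 3* if $z=P(y+e)$ for some $e$ with $\|e\|\le\varepsilon$.

Approximations of types 2 and 3 are of type 1 with the same precision, and all of them satisfy $\|z-Py\|\le\varepsilon$ [14, Section 2.2].

**Definition 2.** Let $0\le\sigma\le1/3$. A *$\sigma$-run of type $i$* is a sequence $(z_k)$ in which each $z_k$ is a type $i$ approximation of $Pz_{k-1}$ with precision $\sigma\|z_k-z_{k-1}\|$. Unless another starting point is specified, $z_0=x_0$. We put

$$V_i(T)=\sup\{F(z_T):\ (z_k)\text{ is a $\sigma$-run of type } i\}.$$

Thus $V_i(T)$ is the best bound on the $T$-th value that tolerates these errors. Comparing $z$ with $y$ in the type 1 condition, and using $\|z-Py\|\le\frac13\|z-y\|$, we see that each step $y\mapsto z$ of a run satisfies

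$$F(z)\le F(y)-\tfrac49\|z-y\|^2,\qquad \|z-y\|\ge\tfrac34\|y-Py\|,\qquad \|z-Py\|\le\tfrac12\|y-Py\|.\tag{1}$$

We pass from distances to values through

$$F(Px)\le F(z)+\tfrac12\|x-z\|^2\qquad\text{for all }x,z.\tag{2}$$

**Lemma 1.** *If $(w-w')/\tau\in\partial_\eta F(w')$, then for every $y$*

$$\|P_\tau y-w'\|^2\le\|y-w\|^2+2\tau\eta .$$

*Proof.* Let $z=P_\tau y$ and $v=(y-z)-(w-w')$. Adding the subgradient inequalities at $z$ and $w'$ gives $\langle v,z-w'\rangle\ge-\tau\eta$. Now expand $\|y-w\|^2=\|(z-w')+v\|^2$. □

## 3 Long proximal steps

### 3.1 General framework

A *state* is a pair $(q,g)$ with $g\in\partial F(q)$, and its *speed* is $\|g\|$. Given a state $(q_0,g_0)$ and positive integers $\tau_1,\dots,\tau_J$, define

$$q_j=P_{\tau_j}q_{j-1},\qquad g_j=(q_{j-1}-q_j)/\tau_j,\qquad s_j=\|g_j\|.$$

We call this sequence of states a *chain* of *duration* $t=\sum_j\tau_j$. Dividing the $j$-th segment $[q_{j-1},q_j]$ into $\tau_j$ equal parts, for each $j$, gives its *interpolation* $w_0,\dots,w_t$.

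**Lemma 2.** *Along a chain, $s_j\le s_{j-1}$ and $F(q_{j-1})-F(q_j)\ge\tau_js_j^2$. Moreover, for $w\in[q_{j-1},q_j]$,*

$$g_j\in\partial_\eta F(w)\qquad\text{with }\ \eta=\tau_js_j(s_{j-1}-s_j).$$

*Proof.* Monotonicity of $\partial F$ gives $\langle g_{j-1}-g_j,g_j\rangle\ge0$, hence $s_j\le s_{j-1}$. The decrease of $F$ is the subgradient inequality at $q_j$.

The function $h(w)=F(w)-F(q_j)-\langle g_j,w-q_j\rangle$ is convex, nonnegative and vanishes at $q_j$. Also

$$h(q_{j-1})\le\langle g_{j-1}-g_j,q_{j-1}-q_j\rangle\le\eta .$$

So $h\le\eta$ on the segment. Finally, $g_j\in\partial_{h(w)}F(w)$. □

The next lemma says that if a slow state is nearby, then every chain slows down.

**Lemma 3.** *Let $(q,g)$ and $(q',g')$ be states with speeds $s>s'$. Suppose that, for some $K>0$,*

$$\langle g-g',q-q'\rangle\le Ks(s-s').$$

*Then every chain from $(q,g)$ of duration $t\ge4K$ ends with speed at most $(s+s')/2$.*

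*Proof.* Let the chain end at $q''$ with speed $s''$, and let $\Lambda=\sum_j\tau_js_j\ge ts''$ be its length. By Lemma 2 and the subgradient inequalities at $q$ and $q'$,

$$s''\Lambda\le F(q)-F(q'')\le\langle g,q-q'\rangle+\langle g',q'-q''\rangle\le Ks(s-s')+s'\Lambda .$$

If $s''>(s+s')/2$, then $(s''-s')\Lambda>ts(s-s')/4$. This forces $t<4K$. □

A step of size $\tau$ costs only about $\sqrt\tau$ calls.

**Lemma 4.** *For an integer $\tau\ge1$ and $\zeta>0$, a point within distance $\zeta$ of $P_\tau y$ can be computed with $O\big(\sqrt\tau\,\log(2+\tau+\tau\|y-Py\|/\zeta)\big)$ calls.*

*Proof.* Assume $\tau\ge2$. The Moreau envelope $f$ of $F$ is convex and $\nabla f=I-P$. The function

$$\varphi(w)=f(w)+\frac{\|w-y\|^2}{2(\tau-1)}$$

is strongly convex with condition number at most $\tau$, and its gradient costs one call. Its minimizer $w^*$ satisfies $y-Pw^*=\tau(w^*-Pw^*)$, so $Pw^*=P_\tau y$. By strong convexity, $\|y-w^*\|\le\tau\|y-Py\|$.

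Nesterov's method for strongly convex functions [10, Section 2.2], started at $y$, gives

$$\|w_k-w^*\|^2\le(\tau+1)e^{-k/\sqrt\tau}\|y-w^*\|^2 .$$

Return $Pw_k$ for $k$ of the stated order. □

### 3.2 Construction of inexact runs

For each power of two $\tau\ge1$ we define a list of stepsizes $B_\tau$, called a *block*, and a threshold $\beta_\tau$.

- **Type 2.** Put $b=1$ and $\beta_\tau=\sigma^2/(4\tau)$. The block is the single stepsize $\tau$.
- **Type 3.** Put $b=2\lceil24/\sigma\rceil$ and $\beta_\tau=1/2$. The block consists of $b$ copies of $\tau$, then $b$ copies of $\tau/2$, and so on, down to $b$ copies of $1$.

In both cases the duration satisfies $b\tau\le|B_\tau|\le2b\tau$, and $B_1$ consists of $b$ exact steps of the basic algorithm.

**Proposition 1.** *Let $i\in\{2,3\}$ and $0<\sigma\le1/3$. Suppose that the chain with stepsizes $B_\tau$ leads from a state $(q,g)$ of speed $s$ to a state $(q',g')$ of speed $s'\ge(1-\beta_\tau)s$. Then some $\sigma$-run of type $i$ goes from $q$ to $q'$ in exactly $|B_\tau|$ steps. For $i=2$ one can take the interpolation of the chain.*

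*Proof.* The case $s=0$ is trivial, so let $s>0$.

*Type 2.* Every step of the interpolation equals $-g'$. Lemma 2 applies with

$$\eta=\tau s'(s-s')\le2\tau\beta_\tau s'^2=\sigma^2s'^2/2,$$

which is the required precision.

*Type 3.* We use the errors to steer a run towards the interpolation $(w_k)$. Set $a=\sigma s/12$, so that $ba\ge4s$. Start from $z_0=q$ and write $D_k=\|z_k-w_k\|$. Let $y_k$ be the point of $[z_{k-1},w_{k-1}]$ at distance $\min\{a,D_{k-1}\}$ from $z_{k-1}$, and let $z_k=Py_k$. By Lemmas 1 and 2,

$$D_k^2\le(D_{k-1}-a)_+^2+2\eta_k .\tag{3}$$

Here $\eta_k=\tau_js_j(s_{j-1}-s_j)$ on the $j$-th segment, and we may take $\eta_k=0$ if $\tau_j=1$.

We first show that the run ends at $q'$. Call *stage $h$* the $bh$ unit steps that correspond to the stepsize $h$. Over this stage,

$$\sum_k2\eta_k\le h^2\sum_j(s_{j-1}^2-s_j^2)\le h^2s^2 .$$

For $A,E\ge0$, the triangle inequality in $\mathbb R^2$ gives

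$$\big((A+E-a)_+^2+2\eta\big)^{1/2}\le(A-a)_++(E^2+2\eta)^{1/2}.$$

Suppose that stage $h$ begins with distance at most $2hs$, as the first stage does. By (3) and induction, after $l$ of its steps the distance is at most $(2hs-la)_++hs$. Hence it is at most $3hs$ throughout the stage, and at most $hs$ at its end. This is the hypothesis needed for stage $h/2$.

In stage 1 all $\eta_k$ vanish, so the distance is at most $(2s-la)_+$. It is zero for $l\ge b/2$. Thus the run ends at $q'$, and its last $b/2$ steps are exact.

It remains to check that the errors are small relative to the steps. Suppose that $y_k\ne z_{k-1}$ in stage $h$, and let $r$ be the number of steps after the $k$-th. Then $r\ge bh/2$, so $D_k\le3hs\le rs/16$.

Write $w_k=q_j+r'g_j$, where $r'$ is the number of steps left in the current segment. Since all speeds lie in $[s/2,s]$, Lemma 2 yields

$$F(z_k)\ge F(q_j)+r's_j^2-sD_k\ge F(q')+\tfrac3{16}rs^2,\qquad\|z_k-q'\|\le\tfrac{17}{16}rs .$$

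As $y_k-z_k\in\partial F(z_k)$, it follows that $\|y_k-z_k\|\ge3s/17\ge s/6$. Therefore $\|z_{k-1}-z_k\|\ge s/6-a\ge s/12$, and

$$\|y_k-z_{k-1}\|\le a\le\sigma\|z_{k-1}-z_k\|.\qquad\square$$

## 4 Convergence analysis of the algorithm

### 4.1 Acceleration of arbitrary guarantees

The algorithm takes long blocks while the speed stays nearly constant, and short ones when it drops. Fix $i\in\{2,3\}$, a horizon $T$ and $\delta\in(0,1]$, and put

$$s_{\min}=\frac{\delta S}{4T},\qquad\zeta=\frac{\sigma^2\delta S}{512\,T^3}.$$

Every long step is computed to within $\zeta$ by Lemma 4. A computed speed is the length of the last computed step divided by its stepsize.

> **Algorithm A.**
>
> 1. Set $\tilde q=Px_0$, $\tilde s=S$ and $t=1$.
> 2. While $\tilde s>s_{\min}$ and $t+b\le T$, perform the following round.
>    - For $\tau=1,2,4,\dots$, try the block $B_\tau$ from $\tilde q$, and let $\tilde s'$ be its computed final speed.
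>    - Stop at the first $\tau\ge2$ for which $t+|B_\tau|>T$ (such a block is not computed) or $\tilde s'<(1-\frac34\beta_\tau)\tilde s$.
>    - Adopt $B_{\tau/2}$: replace $\tilde q,\tilde s$ by its final point and speed, and add its duration to $t$.
> 3. If $\tilde s>s_{\min}$, return $P^{T-t}\tilde q$. Otherwise return $\tilde q$.

For errors of type 1 we use the algorithm for type 3, since every run of type 3 is of type 1.

**Theorem 1.** *Let $F$ be proper, convex and lower semicontinuous. Let $0<\sigma\le1/3$, $T\ge1$, $0<\delta\le1$ and $L=\log(2T/(\sigma\delta))$. Algorithm A returns a point $x$ such that*

$$\|x-z_T\|\le\delta S\quad\text{for some $\sigma$-run $(z_k)$ of type } i.\tag{4}$$

*In particular,*

$$F(Px)\le V_i(T)+\tfrac12\delta^2S^2 .$$

*With absolute implied constants, the number of calls is*

$$O\big(T^{1/2}\sigma^{-1/2}L^{3/2}\big)\ \text{ if } i=1,3,\qquad O\big(T^{3/4}\sigma^{-1/2}L^{5/4}\big)\ \text{ if } i=2 .$$

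*Proof.* Assume $S>0$, since otherwise $x=x_0$ is a minimizer. Consider the exact chain from the state $(Px_0,x_0-Px_0)$ with the adopted stepsizes, together with its exact prolongations by the trial blocks. By nonexpansiveness, computed points differ from exact ones by at most $T\zeta$, and computed speeds by at most $2T\zeta$.

For every computed block we have $2T\zeta\le\beta_\tau s_{\min}/16$. At the start of a round, the exact speed $s$ therefore lies in $[s_{\min}/2,S]$, and $2T\zeta\le\beta_\tau s/8$. For the exact final speed $s'$ of a trial block, this gives

$$\text{test passed}\ \Rightarrow\ s'\ge(1-\beta_\tau)s,\qquad\text{test failed}\ \Rightarrow\ s'\le(1-\beta_\tau/2)s .\tag{5}$$

*Correctness.* Each adopted block is either $B_1$ or has passed the test. By Proposition 1, the exact chain ends at the $t$-th iterate of a $\sigma$-run of type $i$. Prolong this run by exact steps.

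If $\tilde s>s_{\min}$, the output is within $T\zeta$ of $z_T$. Otherwise the exact speed is at most $2s_{\min}$, so the remaining exact steps have total length at most $2Ts_{\min}=\delta S/2$. In both cases (4) holds. The bound on the value follows from (2).

*Number of blocks.* Let $n_\tau$ be the number of rounds that adopt $B_\tau$. Clearly $n_\tau\le T/(b\tau)$. In at most four of these rounds, $B_{2\tau}$ exceeds the horizon. In all the others it fails the test.

For such a failed block, the hypothesis of Lemma 3 holds with $K=28b\tau$. Indeed, for type 2,

$$\langle g-g',q-q'\rangle\le2\tau s'(s-s').$$

For type 3, (5) gives $s'\le3s/4$, and so

$$\langle g-g',q-q'\rangle\le(s+s')\,4b\tau s\le28b\tau s(s-s').$$

Any 112 of these rounds have total duration at least $4K$. By Lemma 3 and (5), over 112 of them the speed is multiplied by at most $1-\beta_{2\tau}/4$. Since every round starts with speed in $[s_{\min}/2,S]$, we obtain $n_\tau=O(L/\beta_\tau)$.

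*Number of calls.* Every computed chain point $y$ satisfies $\|y-Py\|\le S+T\zeta\le2S$. By Lemma 4 and geometric summation, a round that adopts $B_\tau$ costs $O(b\sqrt\tau L)$ calls, trials included. Step 2 therefore costs

$$O\Big(L\sum_{\tau=1,2,4,\dots}\min\Big\{\frac T{\sqrt\tau},\ \frac{b\sqrt\tau\,L}{\beta_\tau}\Big\}\Big).$$

The first entry of the minimum decreases geometrically and the second increases geometrically. Hence the sum is at most a constant times their common value at the crossing point. This is $O(\sqrt{TbL})$ for type 3 and $O(T^{3/4}L^{1/4}\sigma^{-1/2})$ for type 2. Step 3 costs at most $\min\{b,T\}\le\sqrt{bT}$ calls. □

**Remark 1.** Suppose that $V_i(k)-F^*\le\Delta e^{-k/Q}$ for all $k\ge0$, with $Q\ge1$. Then $S^2\le\Delta$. For $\varepsilon\le1/2$, Theorem 1 gives accuracy $\varepsilon\Delta$ with $O(Q^{\theta}\sigma^{-1/2}\log^2(Q/(\sigma\varepsilon)))$ calls. Here $\theta=1/2$ for types 1 and 3, and $\theta=3/4$ for type 2.

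Runs of type 3 satisfy the sufficient decrease and relative error conditions of [2]. The rates derived there from error bounds are therefore among the guarantees that Theorem 1 accelerates.

**Remark 2.** Every convex $f$ with 1-Lipschitz gradient is the Moreau envelope of some $F$, and then $P=I-\nabla f$. A $\sigma$-run is then a run of gradient descent with errors bounded by $\frac\sigma{1-\sigma}\|\nabla f\|$. So the square-root speedup also applies to bounds on the values of gradient descent that tolerate relative gradient errors.

### 4.2 Polynomial rates

For $p>0$, let $\mathcal K_i(p,\sigma)$ be the class of problems with $F^*>-\infty$ and

$$V_i(k)-F^*\le(k+1)^{-p}\qquad\text{for all }k\ge0 .$$

Define

$$\omega_1=\omega_3=2p,\qquad\omega_2=\min\{2p,\ \tfrac43p+2\}.$$

**Theorem 2.** *Let $0<\sigma\le1/3$ and $N\ge2$. There is a deterministic method with at most $N$ calls whose output satisfies, on $\mathcal K_i(p,\sigma)$,*

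$$F(x)-F^*\le C\,N^{-\omega_i}(\log N)^{2\omega_i+1},$$

*where $C$ depends only on $p$ and $\sigma$.*

*Proof.* It suffices to obtain error $O(R^{-\omega_i}\log R)$ with $O(R\log^2R)$ calls, for every power of eight $R\ge8$. For small $N$ one can return $x_0$. Note that $S^2\le F(x_0)-F^*\le1$. For $i=1,3$, apply Theorem 1 with $T=R^2$ and $\delta=R^{-p}$.

For $i=2$, first apply Theorem 1 with $T=t_0=R^{4/3}$ and $\delta=R^{-p}$. Prolong the resulting run $(z_k)$ by exact steps. After its first step this run interpolates a chain, so the lengths $d_k=\|z_k-z_{k-1}\|$ are nonincreasing. By (1), for even $t$,

$$d_{t+1}^2\le\frac9{2t}\big(F(z_{t/2})-F^*\big)=O(t^{-p-1}).$$

Beyond $t_0$ we follow the run only approximately. Fix $k\ge t_0$ and an integer $\tau\ge1$, and write $\xi_l=z_{l-1}-z_l$. For $k<l\le k+\tau$,

$$F(z_{k+\tau})-F(z_l)-\langle\xi_l,z_{k+\tau}-z_l\rangle\le\sum_{j=l+1}^{k+\tau}(d_ld_j-d_j^2)\le\frac\tau2(d_{k+1}^2-d_{k+\tau}^2)=:\eta .$$

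Thus each $\xi_l$, and hence their mean $(z_k-z_{k+\tau})/\tau$, belongs to $\partial_\eta F(z_{k+\tau})$. Lemma 1 gives

$$\|P_\tau y-z_{k+\tau}\|^2\le\|y-z_k\|^2+\tau^2(d_{k+1}^2-d_{k+\tau}^2).\tag{6}$$

Start from $z_{t_0}$. For $t=t_0,2t_0,\dots,R^2/2$, take $R^2/t$ proximal steps of size $t^2/R^2$, and call the final point $q$. Telescoping (6) for each $t$, we get

$$\|q-z_{R^2}\|^2=O\Big(R^{-4}\sum_tt^{3-p}\Big).$$

Therefore $\hat x=P_{R^2}q$ satisfies

$$F(\hat x)-F^*\le F(z_{R^2})-F^*+\frac{\|q-z_{R^2}\|^2}{2R^2}=O\Big(R^{-2p}+R^{-6}\sum_tt^{3-p}\Big).$$

Since $R^{4/3}\le t\le R^2$, this is $O(R^{-\omega_2}\log R)$.

To implement these steps, start from the output of Algorithm A and compute each of them to within $R^{-p-2}$. Each value of $t$ costs $O(R\log R)$ calls, and so does the last step. The result is within $2R^{-p}$ of $\hat x$. One more call and (2) finish the proof. □

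## 5 Optimality of the exponents

In this section $\mathcal H$ is infinite dimensional and $x_0=0$.

### 5.1 A family of polyhedral functions

In the following construction, one coordinate serves as a clock. As it advances, every run of type 2 is pushed along many hidden directions, and it needs all of them to reach the minimum. A call reveals at most two of these directions.

Fix integers $n,m\ge1$ and set

$$M=nm,\qquad U=64nm^2,\qquad\gamma=\sqrt{m/n},\qquad\rho=2m\gamma,\qquad\kappa=\gamma/(2n).$$

Then

$$\gamma\rho=2\gamma^2m=2m^2/n,\qquad \kappa\rho=4\kappa^2M=m^2/n^2 .$$

Given orthonormal vectors $e_0,\dots,e_M$, write $u=\langle x,e_0\rangle$ and $x^l=\langle x,e_l\rangle$.

Consider the parabola $(U-u)+(U-u)^2/(2U)$. Let $\psi$ be the maximum of its tangents at the points $64jm^2$, $0\le j\le n$. For $1\le j\le n$, let $c_j$ be the affine function that agrees with the parabola at the ends of $J_j=[64(j-1)m^2,64jm^2]$. All these lines have slopes in $[-2,-1]$. Moreover, $\psi(u)\ge U-u$, $\psi(U)=0$, and

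$$c_j-\psi=\frac{\operatorname{dist}(\cdot,\partial J_j)}{2n}\ \text{ on }J_j,\qquad c_j\le\psi\ \text{ outside }J_j.\tag{7}$$

For $l$ in the group $I_j=\{(j-1)m+1,\dots,jm\}$, define

$$C_l(x)=c_j(u)+\gamma x^l-2\gamma^2\big(l-(j-1)m\big),\qquad E_l(x)=\kappa(x^l+\rho)-2\kappa^2l .$$

Finally, let

$$F(x)=\max\Big\{0,\ \psi(u),\ \max_lC_l(x),\ \max_lE_l(x)\Big\}.\tag{8}$$

This is a maximum of finitely many affine *pieces*, and $F^*=0$ is attained. We have $F(0)=\psi(0)=96nm^2$. Since $-2e_0\in\partial F(0)$, we also have $S\le2$.

**Lemma 5.** *Let $0\le\sigma\le1/3$, and let $(z_k)$ be a $\sigma$-run for (8). Assume that either*

*a) the run is of type 2 and $4\sigma^2n\le m^2$, or*

*b) the run is of type 1 and $n=1$.*

*Then, with $k_0=3456nm^2$,*

$$F(z_k)\le96nm^2\min\{1,2^{k_0-k}\}\qquad\text{for all }k.\tag{9}$$

*In case a), also $z_k^l\le-\rho$ for all $l$ and all $k\ge k_0$.*

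*Proof.* By (1), we only need to consider $k\ge k_0$.

*Case a).* Write $\Delta_k=z_{k-1}-z_k$ and $\eta_k=\sigma^2\|\Delta_k\|^2/2$. For a maximum of affine functions, $\Delta_k\in\partial_{\eta_k}F(z_k)$ means the following: $\Delta_k$ is a convex combination of gradients of pieces, and the same combination of their gaps below $F(z_k)$ is at most $\eta_k$.

It follows that the coordinates $z_k^l$ are nonincreasing, and that the clock $u_k=\langle z_k,e_0\rangle$ has increments in $[0,2]$. Also

$$\eta_k\le\sigma^2(4+\gamma^2)/2\le m^2/n=\gamma\rho/2 .$$

Let $W_j$ be the middle half of $J_j$. We claim that once the clock has passed $W_j$, all coordinates in $I_j$ are at most $-\rho$. Suppose instead that some $l\in I_j$ is still above $-\rho$. At each iterate with $u_k\in W_j$ we then have

$$F(z_k)\ge C_l(z_k)\ge c_j(u_k)-2\gamma\rho .$$

Call $C_{l'}$ *good* at this iterate if $l'\in I_j$ and $z_k^{l'}>-3\rho$. Every other piece is at most $c_j(u_k)-3\gamma\rho$. This is immediate for the remaining $C_{l'}$ with $l'\in I_j$. The rest are at most $\psi(u_k)\le c_j(u_k)-4\gamma\rho$, by (7) and because $\kappa\rho\le16m^2\le\psi(u_k)$.

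So the good pieces carry weight at least $1/2$, and their coordinates decrease in this step by at least $\gamma/2$ in total. Each coordinate can decrease by at most $3\rho$ over the steps at which it is good. Hence at most $6m\rho/\gamma=12m^2$ iterates have $u_k\in W_j$. But $W_j$ has length $32m^2$, so crossing it takes at least $16m^2$ iterates. This proves the claim.

Now let $k\ge1$ and $v_k=U-u_k\ge1$. We have

$$F(z_k+v_ke_0)=\max\{0,\max_lE_l(z_k)\}\le v_k/4 .$$

Indeed, $E_l(z_k)\le m^2$ always holds, and the claim gives $E_l(z_k)\le0$ when $v_k<16m^2$. Since $F(z_k)\ge v_k$, the $\eta_k$-subgradient inequality yields $\|\Delta_k\|+\|\Delta_k\|^2/18\ge3/4$. Thus $\|\Delta_k\|\ge1/2$, and by (1) this step lowers $F$ by at least $1/9$.

Consequently, for $k>864nm^2$ we have $v_k<1$, and all coordinates are at most $-\rho$. For these $k$,

$$Pz_k=z_k+(v_k)_+e_0,\qquad F(z_k)\le2(v_k)_+ .$$

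By the last inequality in (1), $(v_{k+1})_+\le(v_k)_+/2$. This gives (9).

*Case b).* The gradient of every nonconstant piece has inner product at least 1 with the vector $-e_0+2m^{-1/2}\sum_{l=1}^me_l$, whose norm is $\sqrt5$. So $Py$ is a minimizer whenever $\|y-Py\|<1/3$.

By (1), a step from a point with $\|y-Py\|\ge1/3$ lowers $F$ by at least $1/36$. Hence $\|z_k-Pz_k\|<1/3$ for some $k\le k_0$. The map $I-P$ is nonexpansive and vanishes at minimizers, so from then on

$$\|z_{k+1}-Pz_{k+1}\|\le\|z_{k+1}-Pz_k\|\le\tfrac12\|z_k-Pz_k\| .$$

Since $F$ is $\sqrt{4+m}$-Lipschitz, (9) follows. □

**Lemma 6.** *Let a deterministic method make at most $N$ calls, and let $M\ge4N+4$. The vectors $e_l$ can be chosen so that its output $x$ satisfies $F(x)\ge m^2/(2n^2)$, and $x^l=0$ for at least $M/2$ indices $l$.*

*Proof.* Let $A\subset\{1,\dots,M\}$, let $y^l=0$ for all $l\notin A$, and put $z=Py$. We first show that the pieces active at $z$ involve at most two indices outside $A$.

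The vector $y-z$ is a convex combination of active gradients, so $-\gamma\le z^l\le0$ for $l\notin A$. If $C_l$ is active for some $l\in I_j\setminus A$, then $c_j>\psi$ at the clock value of $z$. By (7), this determines $j$. Let $l'$ be the least element of $I_j\setminus A$. For any other element $l$ of this set,

$$C_{l'}(z)-C_l(z)\ge-\gamma^2+2\gamma^2>0 .$$

So at most one piece $C_{l'}$ with $l'\notin A$ is active. All the other indices outside $A$ then satisfy $-\kappa\le z^l\le0$. The same comparison shows that $E_l$ can be active only for the least of them.

We now choose the vectors while the method runs. Fix $e_0$, and let $A$, initially empty, index the other vectors fixed so far. At a query $y$, complete the orthonormal family provisionally, using vectors orthogonal to all queries so far, including $y$. Answer according to (8). Then add to $A$ the at most two new indices found above, and fix their vectors.

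Later completions do not alter this answer. Indeed, $z^l=0$ remains true outside the new $A$, so all pieces keep their values at $z$, and the active gradients are unchanged.

Treat the output $x$ as one more query, and keep the last completion. Then $x^l=0$ for at least $M-2N\ge M/2$ indices. Some index $l$ remains outside $A$, and so

$$F(x)\ge F(Px)\ge E_l(Px)\ge\kappa\rho-2\kappa^2M=\frac{m^2}{2n^2}.\qquad\square$$

### 5.2 Lower bounds

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following properties. Let $\mathcal H$ be infinite dimensional, $0<\sigma\le1/3$ and $T\ge T_0$.*

*1. Consider a deterministic method with at most $c\min\{T,T^{3/4}\sigma^{-1/2}\}$ calls if $i=2$, or at most $cT^{1/2}$ calls if $i=1,3$. There is a polyhedral $F$ with $F^*=0$ and $S\le2$ such that*

$$V_i(T)\le2^{-T/2},\qquad\text{while the output satisfies }\ F(x)\ge T^{-2}.$$

*2. Let $\delta\le1/(2T)$. In the worst case, a deterministic method that achieves (4) for every $F$ needs at least $c\min\{T,T^{3/4}\sigma^{-1/2}\}$ calls if $i=2$, and at least $c\min\{T,T^{1/2}\sigma^{-1/2}\}$ calls if $i=1,3$.*

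*Proof.* We always choose $nm^2\le T/10^4$. For large $T$, (9) then gives $F(z_T)\le2^{-T/2}$, and $m^2/(2n^2)\ge T^{-2}$.

1\. For $i=2$, take

$$m=\lceil(\sigma^2T)^{1/4}\rceil,\qquad n=\lfloor T/(10^4m^2)\rfloor .$$

For large $T$ we have $n\ge1$, and $4\sigma^2n\le\sigma^2T/m^2\le m^2$. Moreover $M\ge T/(2\cdot10^4m)$, which is at least a constant times $\min\{T,T^{3/4}\sigma^{-1/2}\}$. Apply Lemma 5 a) and Lemma 6.

For $i=1,3$, take $n=1$ and $m=\lfloor\sqrt T/100\rfloor$, and use Lemma 5 b) instead.

2\. On the functions of part 1, property (4) and inequality (2) would give $F(Px)\le2^{-T/2}+1/(2T^2)<T^{-2}$ with one more call. After decreasing $c$, this settles the case $i=2$. It also settles $i=1,3$ when $\sigma\ge10^{-5}$.

For $i=1,3$ and smaller $\sigma$, take $m=\lceil\sqrt{\sigma T}\rceil$ and $n=\lfloor T/(10^4m^2)\rfloor\ge1$. Lemma 5 a), applied with zero errors, shows that all coordinates $(P^T0)^l$ are at most $-\rho$. If $4N+4\le M$, the output in Lemma 6 therefore satisfies

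$$\|x-P^T0\|\ge\rho\sqrt{M/2}=\sqrt2\,m^2 .$$

On the other hand, by nonexpansiveness and (1), every $\sigma$-run satisfies

$$\|z_T-P^T0\|\le\sigma\sum_{k\le T}\|z_k-z_{k-1}\|\le\sigma\sqrt{\tfrac94TF(0)}\le m^2/4 .$$

Thus $\|x-z_T\|>1\ge\delta S$, and (4) fails. Finally, $M$ is at least a constant times $\min\{T,\sqrt{T/\sigma}\}$. □

The exact run achieves (4) with $T$ calls. Theorems 1 and 3 therefore determine the deterministic complexity of (4), for $\delta\le1/(2T)$, in both $T$ and $\sigma$ up to a factor $O(L^{3/2})$. The same functions show that the exponents of Theorem 2 cannot be improved.

**Theorem 4.** *Let $\mathcal H$ be infinite dimensional, $p>0$ and $0<\sigma\le1/3$. For every deterministic method with at most $N\ge1$ calls, there is a problem in $\mathcal K_i(p,\sigma)$ on which its output satisfies*

$$F(x)-F^*\ge c_pN^{-\omega_i},$$

*where $c_p>0$ depends only on $p$.*

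*Proof.* Replacing $F$ by $\alpha F(\cdot/\sqrt\alpha)$ rescales calls and $\sigma$-runs by $\sqrt\alpha$, and values by $\alpha$. Under the assumptions of Lemma 5, (9) shows that the rescaled problem belongs to $\mathcal K_i(p,\sigma)$ for $\alpha=c_p'(nm^2)^{-p-1}$, with $c_p'>0$ small enough. If $nm\ge4N+4$, Lemma 6 gives an error of at least

$$\frac{\alpha m^2}{2n^2}=\frac{c_p'}2\,m^{-2p}n^{-p-3}.$$

The choice $n=1$, $m=4N+4$ is admissible for all three types, and gives the order $N^{-2p}$. For type 2 we may also take $m=\lceil(4N+4)^{1/3}\rceil$ and $n=m^2$. This gives the order $m^{-4p-6}$, that is, $N^{-4p/3-2}$. □

**Remark 3.** We have not determined the optimal logarithmic factors. For types 1 and 3, the dependence on $\sigma$ is shown to be optimal for the approximation problem (4). For objective values alone, only the exponent of $T$ is shown to be optimal.
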